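# How Many Inequalities Are Needed to Approximate the TSP Polyhedron?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of valid inequalities needed to approximate the graphical travelling salesman polyhedron on $n$ cities within a factor $1+\varepsilon$ for all nonnegative costs. We show that this number is governed by Ruzsa–Szemerédi graphs. For some absolute $\varepsilon_0>0$, one needs $\exp(n^{1+\Omega(1/\log\log n)})$ inequalities, far more than there are comb, clique tree and path inequalities. For every fixed $\varepsilon>0$, $\exp(o(n^2))$ inequalities suffice. Moreover, $\exp(n^{1+o(1)})$ suffice for every fixed $\varepsilon$ if and only if graphs composed of induced matchings of linear size have at most $n^{1+o(1)}$ edges. For every $\delta>0$, a suitable inverse polylogarithmic $\varepsilon$ requires $\exp(n^{2-\delta})$ inequalities. The same results hold for the symmetric travelling salesman polytope with metric costs.

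## 1 Introduction

Cutting-plane codes for the symmetric travelling salesman problem (TSP) rely on a few classes of valid inequalities [2]. Naddef and Rinaldi [17] asked how to tell which classes are worth the effort. Goemans [12] answered with a worst-case measure, the largest factor by which a class can raise the subtour bound. This factor is $\frac{10}{9}$ for combs, $\frac87$ for clique trees and $\frac43$ for path inequalities. He also suggested, from computational experience, that the known classes together come very close to the TSP polyhedron.

We use his measure for the gap that remains, and we consider all possible classes at once. *How large must a class of inequalities be to leave a gap of at most $1+\varepsilon$ on every instance?* We place no restriction on how the inequalities are found, separated or proved valid.

The earlier bounds known to us are far apart.

- The roughly $2^{n-1}$ subtour constraints leave a gap between $\frac43$ and slightly less than $\frac32$ [15].
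- Hardness of approximation [16] excludes, unless NP = coNP, classes whose validity has short certificates. It says nothing about classes whose right-hand sides are hard to verify.
- Exponential lower bounds are known for integer programming formulations in the edge variables [14] and for extended formulations, both exact [8] and approximate [23]. Extension complexity cannot give more than $2^{O(n)}$, because dynamic programming [13] yields a formulation of that size.
- Rounding coefficients shows that $\exp(O(n^2\log\log n))$ inequalities suffice for fixed $\varepsilon$.

The classical classes have $n^{O(n)}$ members, and one might expect some class of that size to be enough. We show that none is. The required size is tied, from above and from below, to the number $\tau_\gamma(n)$ of induced matchings of relative size $\gamma$ into which a graph can be partitioned. Table 1 lists the results.

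**Table 1: Size of an approximate description, for large $n$.**

| Factor | Logarithm of the number of inequalities | Ref. |
|---|---|---|
| $1+\gamma^C$, fixed $\gamma\le\frac12$ | $\ge\gamma^C\, n\,\tau_\gamma(n^{1/3})$ | Thm. 1 |
| $1+\varepsilon$, any fixed $\varepsilon>0$ | $O(n\tau\ln(2+n/\tau)+n\log^2n)$, where $\tau=\tau_{\gamma(\varepsilon)}(n)$ | Thm. 2 |
| $1+(\log n)^{-C(\delta)}$, fixed $\delta>0$ | $\ge n^{2-\delta}$ | Thm. 3 |
| $1+\varepsilon_0$, some absolute $\varepsilon_0>0$ | $\ge n^{1+\Omega(1/\log\log n)}$ | Cor. 4 |
| $1+\varepsilon$, any fixed $\varepsilon>0$ | $o(n^2)$ | Cor. 4 |

The closest earlier work is by Goel, Kapralov and Khanna [11], who related these graphs to the communication complexity of approximate matching. We borrow two of their ideas: deleting random edges from induced matchings, and extracting induced matchings from violations of Hall's condition. Two further difficulties arise here. A linear program can combine many inequalities that each see only a small part of the instance. Also, a tour must stay connected when its edges are exchanged, at all length scales simultaneously.

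Section 2 collects background, and Section 3 states the results. The lower bounds are proved in Section 4 and the upper bound in Section 5. Sections 6 and 7 discuss consequences and open questions.

## 2 Background material

A *tour* of a graph is a multiset of edges that forms a connected spanning subgraph with all degrees even. For lengths $c\ge0$, let $\mathrm{tsp}(c)$ be the minimum length of a tour. The polyhedron $GTSP$ is the convex hull of the tours of $K_n$ [5], and $STSP$ is the convex hull of its Hamiltonian cycles. For a vector $z$ on edges, $|z|$ is the sum of its entries and $z(\delta(v))$ is its degree at $v$. Metrics may have zero distances.

We use the following standard facts.

- Replacing $c$ by its shortest path metric does not change $\mathrm{tsp}(c)$. For a metric, the minimum is attained by a Hamiltonian cycle.
- Contracting a forest lowers $\mathrm{tsp}(c)$ by at most twice the length of the forest.
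- An inequality valid for the tours of a contracted graph is valid for $GTSP$, with coefficient zero inside the contracted sets.

An *$(N,\tau,\gamma)$-graph* is a bipartite graph with $N$ vertices on each side whose edges are partitioned into $\tau$ induced matchings, each with at least $\gamma N$ edges. These are the Ruzsa–Szemerédi graphs. Let $\tau_\gamma(n)$ be the largest $\tau$ for which such a graph exists with $N\le n$.

Ruzsa and Szemerédi [20] proved that $\tau_\gamma(n)=o(n)$ for every fixed $\gamma>0$. Fischer et al. [9] proved that $\tau_\gamma(n)\ge n^{\Omega(1/\log\log n)}$ for a fixed $\gamma>0$. To our knowledge, it is open whether $\tau_\gamma(n)=n^{o(1)}$.

We also need the assignment testers of Ben-Sasson and Sudan [4] and Dinur [6, Section 9].

**Assignment testers.** *For every satisfiable Boolean circuit of size $S$ with $\ell$ inputs, there is a list of $O(S(\log S)^{O(1)})$ constraints, each on $O(1)$ Boolean variables among the inputs and some auxiliary variables, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates a fraction $\varphi$ of the constraints, then its input part differs from some accepted input in $O(\varphi\ell)$ bits.*

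## 3 Worst-case size of relaxations

For a relaxation $Q\subseteq\mathbb R^E_+$ of $GTSP$, the measure of [12] is
$$t(Q,GTSP)=\sup_{c\ge0}\frac{\mathrm{tsp}(c)}{\min\{cx:x\in Q\}}.$$
Let $I(n,\varepsilon)$ be the smallest number of inequalities valid for $GTSP$ that, with nonnegativity, define a relaxation with $t(Q,GTSP)\le1+\varepsilon$.

Define $I^=(n,\varepsilon)$ in the same way with three changes: the inequalities need only be valid for $STSP$, the degree equations $x(\delta(v))=2$ are given for free, and only metric costs are considered. Each change can only help, so $I^=(n,\varepsilon)\le I(n,\varepsilon)$. We prove the lower bounds for $I^=$ and the upper bound for $I$.

**Theorem 1** *There is an absolute constant $C$ such that, for every $0<\gamma\le\frac12$ and all sufficiently large $n$,*
$$\ln I^=(n,\gamma^C)\ge\gamma^C\,n\,\tau_\gamma(n^{1/3}).$$

**Theorem 2** *For every fixed $\varepsilon>0$ there is a $\gamma>0$ such that, with $\tau=\tau_\gamma(n)$,*
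$$\ln I(n,\varepsilon)=O\big(n\tau\ln(2+n/\tau)+n\log^2n\big).$$

**Theorem 3** *For every $\delta>0$ there is a $C'$ such that $\ln I^=(n,(\log n)^{-C'})\ge n^{2-\delta}$ for all sufficiently large $n$.*

**Corollary 4** *The following statements hold for both $I$ and $I^=$.*

1. *There is an $\varepsilon_0>0$ with $\ln I(n,\varepsilon_0)\ge n^{1+\Omega(1/\log\log n)}$.*
2. *For every fixed $\varepsilon>0$, $\ln I(n,\varepsilon)=o(n^2)$.*
3. *We have $\ln I(n,\varepsilon)\le n^{1+o(1)}$ for every fixed $\varepsilon>0$ if and only if $\tau_\gamma(n)=n^{o(1)}$ for every fixed $\gamma>0$.*

Item 1 follows from Theorem 1 and [9], item 2 from Theorem 2 and [20], and item 3 from Theorems 1 and 2 together.

## 4 Lower bounds

Theorems 1 and 3 are special cases of one statement. All implied constants in Sections 4.1–4.3 are absolute.

**Proposition 5** *There is an absolute constant $C$ with the following property. Let $H$ be an $(N,\tau,\gamma)$-graph with $\gamma\le\frac12$. Suppose that a circuit of size $S\ge2N$ decides, given an index $i$ and a vertex set $U$, whether $U$ is the vertex set of the $i$th matching. Then*
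$$\ln I^=(n,\gamma^C)\ge\gamma^Cn\tau\qquad\text{for all } n\ge S(\gamma^{-1}\log S)^C .$$

We build an instance in which a tour is rewarded for using edges of $H$, but can profit from essentially only one of the matchings. We then delete most edges at random. The average of any sizeable family of the resulting fractional points is feasible, so a single inequality cuts off very few of them.

Let $H'$ consist of four disjoint copies of $H$. It has $4\tau$ matchings, and each vertex meets at most $\tau$ of them. Let $H^*$ consist of $s$ disjoint copies of $H'$. Call its vertex set $R$, and put $p=|R|=8Ns$. We choose $s$ later. For now, assume that $p\ge S(\gamma^{-1}\log S)^{C_1}$ for a sufficiently large constant $C_1$.

For $i=1,\dots,4\tau$, let $M_i$ be the union of the $s$ copies of the $i$th matching, and let $U_i$ be its vertex set. Leaving the sets $U_i$ unchanged, delete edges until every $M_i$ has exactly $\mu=s\lceil\gamma N\rceil\ge\gamma p/8$ edges. The edges of $H^*$ inside $U_i$ are exactly those of $M_i$.

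Put $b=\lfloor\mu/2000\rfloor$. Call $U\subseteq R$ *admissible* if $U\subseteq U_i$ for some $i$, or if $|U|\le2b$. Admitting all small sets is what defeats inequalities that see only a small part of $H^*$.

### 4.1 A formula for admissible sets

**Lemma 6** *There is a CNF formula on variables $u_v$ ($v\in R$) and auxiliary variables with the following properties.*

1. *It has at most $p\gamma^{-O(1)}$ clauses. Each clause has between $2$ and $O(1)$ literals, and each variable occurs at most $\gamma^{-O(1)}$ times. The clauses $u_v\vee\neg u_v$ are included.*
2. *For every admissible $U$ there is a random satisfying assignment in which $u$ is the incidence vector of $U$ and each auxiliary variable equals $1$ with probability $\frac12$.*
3. *If an assignment violates $\nu$ clauses and $U=\{v:u_v=1\}$, then $|U\setminus U_i|\le\mu/50+O(\nu)$ for some $i$.*

**Proof:** We first write constraints of bounded arity, in two groups.

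*Selecting a matching.* Take an assignment tester for the circuit, adapted to $H'$. It has $O(N)$ inputs, since $\tau\le N^2$, and $S'\le p$ constraints. Repeat each constraint $\lceil p/S'\rceil$ times, and give each occurrence of a variable its own copy of that variable. For every $v\in R$, create one more copy $g_v$ of the input bit for the vertex of $H'$ that $v$ represents. As in [18], join all copies of a variable by equality constraints along a bounded-degree expander.

Suppose that at most $\nu$ of these constraints are violated. By expansion, $O(\nu)$ copies disagree with the majority value of their variable. The majority assignment therefore violates a fraction $O(\nu/p)$ of the tester's constraints, and is within $O(\nu N/p)$ bits of an accepted input. Each vertex of $H'$ has $s$ copies in $R$. Hence, for some $i$, only $O(\nu)$ vertices $v\notin U_i$ have $g_v=1$.

*Allowing exceptions.* We use a concentrator [19]. Take $k=\lfloor\mu/100\rfloor\ge20b$ *tokens*, and join each $v\in R$ to $D$ tokens chosen independently at random. The probability that Hall's condition fails for a set of at most $2b$ vertices is at most
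$$\sum_{j=1}^{2b}\binom pj\binom kj\Big(\frac jk\Big)^{Dj}\le\sum_{j\ge1}\Big(\frac{e^2p}{k}\,10^{2-D}\Big)^j,$$
which is less than $1$ for some $D=O(\log(1/\gamma))$. Fix an outcome in which every such set can be matched to tokens. Split tokens until each has degree at most $\lceil pD/k\rceil$. This leaves at most $2k\le\mu/50$ tokens.

Introduce a variable $\zeta_{vo}$ for each vertex $v$ and adjacent token $o$. Forbid each pair of variables of the same token from both being true. Require that $u_v$ imply $g_v\vee\bigvee_o\zeta_{vo}$, using extra variables to break this into constraints of arity three.

Every admissible set extends to a satisfying assignment. If at most $\nu$ constraints are violated, then at most $\mu/50+\nu$ of the variables $\zeta_{vo}$ are true. With the first group, this gives item 3.

Finally, replace every variable other than the $u_v$ by the sum modulo 2 of two new variables, as is done in zero-knowledge proofs [7]. Choosing the two summands at random gives item 2. Write each constraint as a conjunction of clauses on all of its variables, add the clauses $u_v\vee\neg u_v$, and discard unused variables. $\square$

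### 4.2 The network

A *ring* with $k\ge2$ ports is a cycle of $3k$ edges of length $1$ in which every third vertex is a *port*. Only ports will have further edges. The network has the following parts.

- There is one special vertex, the *hub*.
- Each clause has a ring with one port per literal.
- A variable with $k$ occurrences has $k+1$ *switches* $D_0,\dots,D_k$. A switch is a ring with two ports, labelled $0$ and $1$.
- For $\sigma\in\{0,1\}$, the *$\sigma$-path* of the variable starts at the hub, visits the $\sigma$-ports of $D_0,\dots,D_k$ in order, and returns to the hub. Between $D_{j-1}$ and $D_j$, it passes through the port of the $j$th occurrence if the value $\sigma$ makes that literal true. Otherwise it uses a direct edge.
- As an exception, the $1$-path of $u_v$ stops at its last switch. We identify its last port with $v$, so that the edges of $H^*$ become edges of the network.

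The length of a path edge is the number of its ends that lie on switches. An edge of $H^*$ has length $2-\lambda$, where $\lambda=\gamma^{C_2}$ for a sufficiently large constant $C_2$. Let $B$ be the total length of all rings plus twice the number of switches. Both $B$ and the number of vertices are at most $p\gamma^{-O(1)}$.

For a fractional matching $y$ of $H^*$, define a vector $x(y)$ on the network. It equals

- $1$ on ring edges and $y$ on the edges of $H^*$;
- $\frac12$ on both paths of every auxiliary variable;
- $y(\delta(v))$ on the $1$-path of $u_v$, and $1-y(\delta(v))$ on its $0$-path.

The map $y\mapsto x(y)$ is affine. The cut around each switch has value $2$, so $x(y)$ has length $B-\lambda|y|$.

Let $M$ be a matching whose vertex set is admissible, and take a satisfying assignment for that set. The rings, the paths selected by the assignment, and $M$ form a tour. Indeed, all degrees are even, every switch lies on a selected path, and every clause has a true literal. By item 2 of Lemma 6,
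$$x(\chi^M)\text{ is a convex combination of such tours.}\tag{1}$$

**Lemma 7** *Let $G$ be a set of edges of $H^*$. Every tour that uses no edge of $H^*$ outside $G$ has length at least*
$$B-\lambda\Big(\max_i|M_i\cap G|+\frac{\mu}{50}\Big).$$

**Proof:** The three edges between consecutive ports of a ring have multiplicities of equal parity, and at most one of these is zero. So they contribute at least $3$, with equality only if each is used once.

Define the *excess* of a ring as its contribution minus its length. For a switch, add to this the number of tour edges leaving the switch, minus $2$. Excesses are nonnegative integers. Let $\Delta$ be their sum. If the tour uses $\rho$ edges of $H^*$, counted with multiplicity, then its length is $B+\Delta-\lambda\rho$.

Call a variable *clean* if its switches and the rings of its clauses have no excess. Only $O(\Delta)$ variables are not clean. Along each path of a clean variable, all multiplicities have the same parity. The two paths cannot both be odd, since only two tour edges leave $D_0$. Give a variable the value $1$ if it is clean and its $1$-path is odd, and the value $0$ otherwise.

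Consider a clause whose variables are all clean. We claim that one of its ports lies on an odd path. Otherwise, each tour edge leaving its ring is used twice and ends at a switch that no other tour edge leaves. The ring and these switches are then disconnected from the hub. This proves the claim, and so the clause is satisfied. Hence at most $\gamma^{-O(1)}\Delta$ clauses are violated.

If $u_v$ is clean, the claim applied to $u_v\vee\neg u_v$ shows that one of its paths is odd. Look at its last switch. The tour uses exactly one edge of $H^*$ at $v$ if $u_v=1$, and none if $u_v=0$. The vertices $v$ for which $u_v$ is not clean meet $O(\Delta)$ tour edges in total.

Thus all but $O(\Delta)$ of the $\rho$ edges form a matching of $G$ inside $U=\{v:u_v=1\}$. For every $i$, this matching has at most $|M_i\cap G|+|U\setminus U_i|$ edges. Lemma 6 gives
$$\rho\le\max_i|M_i\cap G|+\mu/50+\gamma^{-O(1)}\Delta .$$
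For large $C_2$, the last term multiplied by $\lambda$ is at most $\Delta$. $\square$

### 4.3 Deleting random edges

Let $G$ contain each edge of $H^*$ independently with probability $\frac18$, and put $y^G=\chi^G/(2\tau)$. All degrees of $y^G$ are at most $\frac12$.

**Lemma 8** *If an event $\mathcal A$ has probability at least $e^{-b\tau/25}$, then $\bar y=\mathbb E[y^G\mid\mathcal A]$ is a convex combination of matchings with admissible vertex sets.*

**Proof:** Call an edge *frequent* if it belongs to $G$ with conditional probability more than $\frac14$. Let there be $k$ frequent edges, and let $Z$ count those in $G$. By Jensen's inequality,
$$\Pr(\mathcal A)\,e^{k/8}\le\mathbb E\,e^{Z/2}=\Big(1+\frac{\sqrt e-1}{8}\Big)^k\le e^{k/8-k/25}.$$
Hence $k\le b\tau$.

The restriction of $2\bar y$ to the frequent edges has degrees at most $1$ and total value at most $b$. By the integrality of bipartite flows, it is a convex combination of matchings with at most $b$ edges.

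On all other edges, $2\bar y\le1/(4\tau)$. This restriction is the mean of a random subset of a uniformly chosen $M_i$. The vector $\bar y$ is the average of the two restrictions. $\square$

**Proof of Proposition 5:** Choose $s$ as large as possible subject to the network having at most $n/2$ vertices, as guaranteed by the bound $p\gamma^{-O(1)}$. Then $p\ge\gamma^{O(1)}n$. For large $C$, our assumption on $p$ holds.

We first pass to Hamiltonian cycles. Replace each vertex other than the hub by a cluster of two cities, and replace the hub by all remaining cities. For a vector $x$ on the network, define $\hat x$ as follows. Spread each value $x_{vw}$ evenly over the pairs between the clusters of $v$ and $w$. If the cluster of $v$ has $k_v$ cities, spread $k_v-x(\delta(v))/2$ evenly over the pairs inside it.

The map $x\mapsto\hat x$ is affine, and its images satisfy the degree equations. The vectors $x(y)$ and the tours in (1) have degree at most $2k_v$ at each $v$, so their images are nonnegative.

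The image of such a tour lies in $STSP$. To see this, follow an Euler circuit, distribute the cities of each cluster among the visits to its vertex, giving each visit at least one, and then permute every cluster at random. The mean of the resulting Hamiltonian cycle is the image of the tour.

Fix an inequality valid for $STSP$, and let $\mathcal A$ be the event that $\hat x(y^G)$ violates it. Suppose that $\Pr(\mathcal A)\ge e^{-b\tau/25}$. Then the conditional mean $\hat x(\bar y)$ also violates the inequality. But it lies in $STSP$, by Lemma 8 and (1). Therefore $\Pr(\mathcal A)<e^{-b\tau/25}$.

By the Chernoff bound and our assumption on $p$, with probability at least $\frac12$ we have
$$\mu/10\le|M_i\cap G|\le\mu/7\quad\text{for all } i.\tag{2}$$
So, for any system of fewer than $\frac12e^{b\tau/25}$ valid inequalities, there is a $G$ satisfying (2) for which $\hat x(y^G)$ satisfies the whole system.

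Take as costs the shortest path distances in the network after deleting the edges of $H^*$ outside $G$, with distance zero inside clusters. Since $|y^G|\ge\mu/5$, the linear program has value at most $B-\lambda\mu/5$. By Lemma 7, every Hamiltonian cycle costs at least $B-\lambda\mu/6$. The ratio is at least $1+\lambda\mu/(30B)\ge1+\gamma^{O(1)}$. Since $b\ge\gamma^{O(1)}n$, the proposition follows. $\square$

### 4.4 Two choices of graph

**Proof of Theorem 1:** Take a graph attaining $\tau_\gamma(n^{1/3})$. Since $\tau\le N/\gamma$, a table of its matchings gives a circuit of size $O(n^{2/3})$ for fixed $\gamma$. Apply Proposition 5. $\square$

**Proof of Theorem 3:** We use the sphere construction, which goes back to Behrend [3]; see [1, 9] for related graphs. Fix an integer $k$ with $k/(k+1)>1-\delta/2$. For large $m$, put $q=m^k$. Both sides of the graph are copies of $\{0,\dots,qm-1\}^m$, so $N=m^{(k+1)m}$.

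Choose a set $\mathcal S$ of at least $q^m/(mq^2)$ vectors in $\{0,\dots,q-1\}^m$ that have the same Euclidean norm. For $a\in\mathcal S$, at least $N/4$ vertices $v$ have $v+a$ in the box, and $\langle v,a\rangle$ takes at most $m^2q^2$ values. So for some $h_a$, the matching
$$M_a=\{(v,v+a):\langle v,a\rangle=h_a\}$$
has at least $\gamma N$ edges, where $\gamma=1/(4m^2q^2)$.

These matchings are disjoint. If an edge of $M_{a'}$ joins two vertices of $M_a$, then $\langle a',a\rangle=\|a\|^2$, and hence $a'=a$. So they are induced.

We have $\tau\ge N^{k/(k+1)-o(1)}$ and $\gamma\ge(\log N)^{-O(k)}$. A circuit of size $N(\log N)^{O(1)}$ can look up $(a,h_a)$ from an index and test every vertex. Consecutive values of $N$ differ by a factor $m^{O(k)}$. Hence, for every large $n$, Proposition 5 applies with some $N\ge n/(\log n)^{O(k)}$, and it gives the theorem. $\square$

## 5 The upper bound

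Suppose that $x\ge0$ is far from $GTSP$. We construct a short message that determines a valid inequality violated by $x$. Counting messages then proves Theorem 2. The message lists a sparse set of edges explicitly, and describes the remaining edges only through linear tests.

### 5.1 Spread covers

Let $F$ be a multiset of edges on $N$ vertices. Its *demand* $b_v$ at a vertex $v$ is $0$ if $v$ has degree zero, $1$ if the degree is odd, and $2$ otherwise. The *deficiency* of a vector $z\ge0$ is $\sum_v(b_v-z(\delta(v)))^+$.

The next lemma is the only place in this section where Ruzsa–Szemerédi graphs enter.

**Lemma 9** *For $0<\eta<1$, put $\beta=\eta/24$, $\tau=\tau_{\beta/2}(n)$ and $L=64(\tau+1)/\beta^2$. Let $F$ be a random multiset of edges on $N\le n$ vertices, with mean at most $h$. For each outcome one can choose $z$ with*
$$0\le z\le Lh,\qquad |z|\le\min(|F|,2N),$$
*so that the expected deficiency is at most $\eta N$.*

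**Proof:** First let $M$ be a random matching with mean at most $h$. Orient its edges by a fixed order of the vertices. Take a largest fractional matching between its tails and its heads, with edge capacities $Lh/4$. Let $\sigma$ be the amount by which its value falls short of $|M|$. We claim that $\Pr(\sigma\ge\beta N)\le\beta$, and hence $\mathbb E\,\sigma\le2\beta N$.

By the max-flow min-cut theorem, there are sets $A$ of tails and $A'$ of heads with
$$\sigma=|A|+|A'|-|M|-\tfrac L4\,h(A\times A').$$
If $\sigma\ge\beta N$, then $M$ has at least $\beta N$ edges in $A\times A'$, and $h(A\times A')\le4N/L$.

Suppose that this event has probability more than $\beta$. Draw $2\tau+2$ independent matchings conditioned on it. A *conflict* for one of them is an edge of another that lies in its rectangle $A\times A'$. The expected number of conflicts for each matching is at most
$$(2\tau+2)\,\frac{4N}{\beta L}=\frac{\beta N}{8}.$$
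So in some outcome, at least $\tau+1$ of the matchings have at most $\beta N/4$ conflicts each.

Restrict each of these matchings to its rectangle, and delete its edges that touch one of its conflicts. At least $\beta N/2$ edges remain. The resulting matchings are disjoint, and they are induced in the bipartite graph that they form on two copies of the vertex set. This contradicts the definition of $\tau$, and proves the claim.

For general $F$, let each vertex $v$ mark $b_v$ of its incident edge copies. At most $\min(|F|,2N)$ copies are marked. Those marked at both ends form a multigraph of maximum degree two, which splits into three matchings. Replace each by the fractional matching above. Together these use capacity at most $3Lh/4$ and leave expected deficiency at most $12\beta N$.

Now consider a copy marked only by $v$. If $h(\delta(v))\ge16/L$, replace it by the vector $h_e/h(\delta(v))$, $e\in\delta(v)$. All such replacements use capacity at most $Lh/4$. Otherwise, drop the copy. The expected number dropped is at most $16N/L$. The total expected deficiency is at most $12\beta N+16N/L\le\eta N$. $\square$

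### 5.2 Scales

Fix $0<\varepsilon\le\frac1{100}$. Let $d$ be a metric on a set $X$ of at most $n$ points, with $\mathrm{tsp}(d)\le1$ and all distances between distinct points greater than $\varepsilon/n$.

Put $r_j=(1+\varepsilon)^j\varepsilon/n$, and let $J$ be the first index with $r_J\ge1$. Thus $J=O(\log n)$. An edge has *class* $j$ if $r_{j-1}<d_e\le r_j$.

For $1\le j\le J$, choose a maximal set $C_j\subseteq X$ with pairwise distances greater than $\varepsilon r_j$. Let $\pi_j$ send each point to a nearest member of $C_j$. A tour must visit all of $C_j$, so $|C_j|\le1+1/(\varepsilon r_j)$. In particular, $\sum_j|C_j|=O(n)$ for fixed $\varepsilon$.

Let $H_j$ be the graph on $C_j$ that joins points at distance at most $(1+2\varepsilon)r_j$. The map $\pi_j$ sends every edge of class $j$ to an edge of $H_j$.

Put $D=\lceil60J/\varepsilon\rceil$. Repeatedly delete vertices of degree less than $D$ from $H_j$, and call what remains the *core*. Let $N_j$ be its number of vertices. At most $D|C_j|$ edges of $H_j$ lie outside the core.

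Choose a maximal set $S_j$ of core vertices at pairwise graph distance at least three in the core. Then $|S_j|\le N_j/D$. Every core vertex is within distance $4r_j$ of a point of $S_j$ in its own component. In each component, the points of $S_j$ are spanned by a tree whose edges have length at most $10r_j$. We call these trees *backbones*.

The following packing estimate, in the spirit of [21], keeps errors from accumulating over the scales.

**Lemma 10** *There is a constant $A$, depending only on $\varepsilon$, such that $\sum_jr_jN_j\le A$.*

**Proof:** Split the indices into residue classes so that $r_i\le\varepsilon r_j/30$ whenever $i<j$ are in the same class. The number of classes depends only on $\varepsilon$. Fix one class.

View each edge as a segment, so that a shortest tour is a closed curve of length at most $1$. Let $W_j$ be the union of the balls of radius $\varepsilon r_j/3$ around the core vertices of scale $j$. These balls are more than $\varepsilon r_j/3$ apart. In each of them, the curve travels from the centre to the boundary.

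For $i<j$, the set $W_i$ is covered by at most $N_i/D$ balls of radius $5r_i$. Each such ball meets at most one ball of $W_j$. There it covers a set of distances from the centre of measure at most $10r_i$. Hence the length of the curve in $W_j\setminus\bigcup_{i<j}W_i$ is at least
$$\frac{\varepsilon r_jN_j}{3}-\sum_{i<j}\frac{10r_iN_i}{D}.$$
These sets are disjoint. Summing over the class gives
$$1\ge\Big(\frac\varepsilon3-\frac{10J}D\Big)\sum_jr_jN_j\ge\frac\varepsilon6\sum_jr_jN_j .\qquad\square$$

### 5.3 Rounding a spread cover

Fix a scale $j$, and write $r=r_j$ and $N=N_j$. The implied constants in this subsection are absolute.

**Lemma 11** *Let $1/D\le\eta<1$. Let $T$ be a tour of $X$, and let $F$ be a multiset of its edges, each joining two vertices in the same component of the core. Let $z\ge0$ be a vector on the edges of the core, with entries at most $\eta^3$, with $|z|\le3N$, and with deficiency $\Delta$ for the demand of $F$. Then $F$ can be replaced by edges of total length at most*
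$$(1+2\varepsilon)r|z|+O(r)(\Delta+\eta N)$$
*so that the result is a tour.*

**Proof:** Assume that $F$ is nonempty. The vertices of odd degree in $T-F$ are those with $b_v=1$. Pair them up within the components of $T-F$. These pairs, and the remaining core vertices taken singly, are the *blocks*.

Put $g=\lceil1/\eta\rceil$. Independently for each block, choose a uniform level in $\{1,\dots,g\}$. In each pair, call a random vertex the *entry* and the other the *exit*. Let $w_v=\max(b_v,z(\delta(v)))$. Define $\alpha_v\in[0,1]$ by $(2\alpha_v-1)w_v=1$ at an entry, $(2\alpha_v-1)w_v=-1$ at an exit, and $\alpha_v=\frac12$ elsewhere. Then $\mathbb E\,\alpha_v=\frac12$.

For each core edge $uv$ such that the level of $v$ exceeds that of $u$ by one, create an arc from $u$ to $v$ with flow
$$2g\,z_{uv}(1-\alpha_u)\alpha_v .$$
The expected total flow is at most $|z|$.

Condition on the choices for the block of $v$, and suppose that its level exceeds $1$. The inflow at $v$ is then a sum of independent contributions from the other blocks, each in $[0,4g\eta^3]$. Its mean is within $\eta^3$ of $\alpha_vz(\delta(v))$, and its variance is at most $8\eta^2z(\delta(v))$. Level $1$ has probability $1/g$. Therefore
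$$\mathbb E\,|\mathrm{inflow}(v)-\alpha_vw_v|\le(b_v-z(\delta(v)))^++\eta^3+3\eta\sqrt{z(\delta(v))}+w_v/g .$$
The same bound holds for the outflow and $(1-\alpha_v)w_v$. By Cauchy–Schwarz, these errors sum to $O(\Delta+\eta N)$.

Add a root, with arcs to and from every core vertex. By putting expected total flow $O(\Delta+\eta N)$ on these arcs, we can enforce two conditions:

- the net inflow is $1$ at entries, $-1$ at exits and $0$ at all other vertices;
- the inflow is at least $1$ wherever $b_v=2$.

Give root arcs cost $4r$, and give the other arcs cost $(1+2\varepsilon)r$. Fix an outcome whose cost is at most the expectation. The two conditions are network flow constraints, so some integral flow satisfies them at no greater cost.

Add the arcs of this flow to $T-F$ as edges, realizing a root arc at $v$ by a link from $v$ to the backbone of its component. Every component of the core has an even number of vertices with $b_v=1$, so every backbone receives an even number of links. We can therefore make all degrees even by adding each backbone edge once or twice. This costs $O(rN/D)$.

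Every block is connected in $T-F$. A block with positive outflow has positive inflow, which comes from the root or from a lower level. By induction on the level, every block with positive inflow is connected to a backbone. This includes all vertices with $b_v>0$, and each component of $T-F$ contains such a vertex. So the new graph has at most $N/D$ components.

While it is disconnected, some edge $uv$ of $F$ joins two of its components. Add doubled links from $u$ and $v$ to their common backbone. These links cost $O(rN/D)$ in total. $\square$

### 5.4 The message

**Proof of Theorem 2:** We may assume that $\varepsilon\le\frac1{100}$ and that $n$ is large. It suffices to cut off every $x\ge0$ for which some metric $c$ has $\mathrm{tsp}(c)=1$ and $cx\le1-20\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

Contract all edges of length at most $\varepsilon/n$, and let $d$ be the shortest path metric on the resulting set $X$. Then $1-2\varepsilon\le\mathrm{tsp}(d)\le1$. We regard $x$ as a vector on the edges of $X$, so that $dx\le1-20\varepsilon$, and we use the notation of Section 5.2.

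Choose $\eta$ to be a sufficiently small absolute multiple of $\varepsilon/A$. Take $\tau$ and $L=\Theta(\tau)$ from Lemma 9, and put $\theta=\eta^3/L$. When we count bits, implied constants may depend on $\varepsilon$.

*The header.* For a pair of points in $C_j$, let $\bar x$ be the total $x$-value of the edges of class $j$ that $\pi_j$ maps to this pair. Call the pair

- *listed* if it is an edge of $H_j$ that lies outside the core or has $\bar x>\theta$;
- *hidden* if it is not listed and its two points lie in the same component of the core.

A *label* is a scale $j$ together with a listed or hidden pair of that scale. The vector $\bar x$ is supported on labels. Writing $h^j$ for the part of a vector $h$ at scale $j$, we have $\sum_jr_j|\bar x^j|\le1-19\varepsilon$.

The header of the message specifies the contraction, the maps $\pi_j$, the components of the cores and the listed pairs. At most $n/(\varepsilon\theta)$ pairs have $\bar x>\theta$, out of $O(n^2)$ candidates. They take $O(n\tau\ln(2+n/\tau))$ bits. Everything else takes $O(n\log^2n)$ bits.

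An edge $uv$ may *carry* any label of the form $(j,\pi_j(u)\pi_j(v))$. It can always carry one, namely that of its class. A *labelled tour* is a tour of $X$ in which each edge copy carries a label. Let $P$ be the polyhedron of vectors that dominate a convex combination of the label counts of labelled tours. It is determined by the header.

*The tests.* We maintain a compact convex set $K$ that contains $\bar x$ and is determined by the message so far. Initially,
$$K=\Big\{h\ge0:\ \sum_jr_j|h^j|\le1-19\varepsilon,\ \ h\le\theta\text{ on hidden labels}\Big\}.$$
We shrink $K$ by an entropy increment argument, like those used for weak regularity [10, 22]. All arbitrary choices below are fixed functions of the message so far. Put
$$\Phi(h)=\sum_jr_j\sum_{e\text{ hidden at }j}h_e\ln(h_e/\theta).$$
If $m_j$ is the hidden mass of $h\in K$ at scale $j$, then concavity and Lemma 10 give
$$0\le-\Phi(h)\le\sum_jr_jm_j\ln\frac{\theta N_j^2}{m_j}\le\ln(1+\theta n)+A .\tag{3}$$

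Suppose that $K\cap P\ne\emptyset$, and let $h$ minimize $\Phi$ on this set. Consider a scale $j$, a demand vector $b$ on its core, and an integer $0\le k\le2N_j$. Choose a vector $z$ on the hidden pairs of that scale which has minimum deficiency subject to $0\le z\le Lh$ and $|z|\le k$. Put $z'_e=z_e\bar x_e/h_e$, with $z'_e=0$ where $h_e=0$. We claim that, for some $(j,b,k)$,
$$\sum_v|z'(\delta(v))-z(\delta(v))|>\eta N_j .\tag{4}$$

Suppose not. Take a random labelled tour whose mean label count is at most $h$. Replace each edge $uv$ with a label of scale $j$ by the path $u,\pi_j(u),\pi_j(v),v$. For a listed label, this path has length at most $(1+4\varepsilon)r_j$. For a hidden label, its two outer edges have total length at most $2\varepsilon r_j$.

Let $F_j$ be the multiset of middle edges with hidden labels of scale $j$. Take $z$ for its demand and for $k=\min(|F_j|,2N_j)$. By Lemma 9 and the failure of (4), the vector $z'$ has expected deficiency at most $2\eta N_j$, and $|z'|\le k+\eta N_j$. Moreover, $z'\le L\bar x\le\eta^3$, and $z'$ is supported on edges of the core because $\bar x$ vanishes off $H_j$.

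Apply Lemma 11 to $F_1,\dots,F_J$ in turn. We obtain a tour of expected length at most
$$(1+4\varepsilon)(1-19\varepsilon)+O(\eta)\sum_jr_jN_j<1-2\varepsilon ,$$
by Lemma 10 and the choice of $\eta$. This contradicts $\mathrm{tsp}(d)\ge1-2\varepsilon$, and proves the claim.

Take $(j,b,k)$ satisfying (4), and let $s_v\in\{-1,1\}$ be the sign of the $v$th difference. Define $f_{uv}=(s_u+s_v)z_{uv}/h_{uv}$ on the support of $z$, and $f=0$ elsewhere. Then $f(\bar x-h)>\eta N_j$.

Append $(j,b,k,s)$ to the message. This takes $O(N_j)$ bits, since $N_j\ge D\ge J$. Intersect $K$ with the half-space $\{h':f(h'-h)\ge\eta N_j\}$, which contains $\bar x$, and repeat.

*The length of the message.* Let $h'$ be the next minimizer. It was feasible when $h$ was chosen. The optimality of $h$ implies that $h'$ vanishes on the hidden labels where $h$ does, and that
$$\Phi(h')-\Phi(h)\ge r_j\sum_{e\text{ hidden at }j}\Big(h'_e\ln\frac{h'_e}{h_e}-h'_e+h_e\Big).$$
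For every real $\xi$, the summand is at least $\xi h'_e-h_e(e^\xi-1)$. For $|\xi|\le1$, this is at least $\xi(h'_e-h_e)-\xi^2h_e$. Take $\xi=\eta f_e/(16L)$. Since $|f_e|\le2L$ and $\sum_eh_ef_e^2\le4L|z|\le8LN_j$, we obtain
$$\Phi(h')-\Phi(h)\ge r_j\Big(\frac{\eta^2N_j}{16L}-\frac{\eta^2N_j}{32L}\Big)\ge\frac{\varepsilon\eta^2}{32}\cdot\frac{N_j}{nL}.$$
By (3), the process stops, and the numbers $N_j$ of all rounds sum to $O(n\tau\ln(2+n/\tau))$.

*The inequality.* At the end, $K\cap P=\emptyset$. Since $P$ is closed upwards, there is a vector $w\ge0$, determined by the message, with $wh<\min\{wy:y\in P\}$ for all $h\in K$. Let $a_e$ be the smallest $w$-value of a label that the edge $e$ may carry. Then $\mathrm{tsp}(a)=\min\{wy:y\in P\}$, and hence
$$ax\le w\bar x<\mathrm{tsp}(a).$$
So $x$ violates the valid inequality with coefficients $a$ and right-hand side $\mathrm{tsp}(a)$. There is one such inequality per message, and a message has $O(n\tau\ln(2+n/\tau)+n\log^2n)$ bits. $\square$

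## 6 Interpretation

1. **The known classes leave a constant gap.** There are only $n^{O(n)}$ subtour, comb, clique tree, path and crown inequalities. By Corollary 4, together they leave a gap of more than $1+\varepsilon_0$ for large $n$, even with the degree equations and metric costs. This needs no complexity assumption. It remains true after adding any further class whose members can be described with $n(\log n)^{O(1)}$ bits. One example is the class of all valid inequalities whose coefficients are shortest path distances in a graph with $n(\log n)^{O(1)}$ edges and polynomially bounded integer lengths.

2. **Many of the necessary inequalities are strong in Goemans' sense.** Let $Q$ be a relaxation of $GTSP$ that includes the subtour constraints. Adding all inequalities of strength at most $1+\varepsilon_0/3$ relative to the subtour polyhedron raises the value of $Q$ by at most that factor. So a relaxation of $GTSP$ with gap at most $1+\varepsilon_0/3$ must use $\exp(n^{1+\Omega(1/\log\log n)})$ inequalities of greater strength. By [12, Theorem 7], the hypohamiltonian inequalities contribute only $2^{O(n)}$ of these.

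3. **Dense parts of an instance matter only through induced matchings.** By Lemma 11, parity and connectivity are almost free wherever a fractional solution is spread thinly over a core. Lemma 9 identifies the only obstruction to spreading it. Any construction of Ruzsa–Szemerédi graphs with linear matchings and polynomial degree would raise our lower bound to $\exp(n^{1+\Omega(1)})$ for some fixed $\varepsilon$. Conversely, approximate descriptions of size $\exp(n^{1+o(1)})$ for every fixed $\varepsilon$ would prove that no such graphs exist.

## 7 Concluding remarks

The constant $\varepsilon_0$ is very small, because it inherits the soundness of the assignment tester. Our results therefore do not conflict with the practical success of cutting planes, and they do not decide the $\frac43$ conjecture. It would be interesting to know the smallest gap that $n^{O(n)}$ inequalities can achieve.

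Theorem 2 counts inequalities, but gives no efficient way to separate them or to compute their right-hand sides.

Finally, Theorem 1 involves $\tau_\gamma(n^{1/3})$, whereas Theorem 2 involves $\tau_\gamma(n)$. The loss comes from storing the vertex sets of the matchings in the instance. Removing it would determine $\ln I(n,\varepsilon)$ in terms of $\tau_\gamma(n)$ up to a logarithmic factor and the relation between $\varepsilon$ and $\gamma$.

## References

[1] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15, 2013.

[2] D. Applegate, R. Bixby, V. Chvátal, and W. Cook. *The Traveling Salesman Problem: A Computational Study*. Princeton University Press, 2006.

[3] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

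[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38, 2008.

[5] G. Cornuéjols, J. Fonlupt, and D. Naddef. The traveling salesman problem on a graph and some related integer polyhedra. *Mathematical Programming*, 33, 1985.

[6] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54, 2007.

[7] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. In *CRYPTO*, 1992.

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

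[11] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[12] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69, 1995.

[13] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *Journal of the SIAM*, 10, 1962.

[14] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154, 2015.

[15] A. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In *FOCS*, 2022.

[16] M. Karpinski, M. Lampis, and R. Schmied. New inapproximability bounds for TSP. *Journal of Computer and System Sciences*, 81, 2015.

[17] D. Naddef and G. Rinaldi. The crown inequalities for the symmetric traveling salesman polytope. *Mathematics of Operations Research*, 17, 1992.

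[18] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[19] M. S. Pinsker. On the complexity of a concentrator. In *7th International Teletraffic Congress*, 1973.

[20] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.

[21] R. Schul. Characterization of subsets of rectifiable curves in Hilbert space. *Journal d'Analyse Mathématique*, 103, 2007.

[22] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *IEEE Conference on Computational Complexity*, 2009.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
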